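\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\smallskip\noindent\textit{Proof.}\ }{\hfill$\square$\par\smallskip}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{q-1}}
\newcommand{\RP}{\mathbb{RP}^{q-1}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bt}{\bs{t}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bD}{\bs{D}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\bGam}{\bs{\Gamma}}
\newcommand{\bSig}{\bs{\Sigma}}
\newcommand{\dM}{\dot{\bs{M}}}
\newcommand{\hM}{\hat{\bs{M}}}
\newcommand{\hD}{\hat{\bs{D}}}
\newcommand{\hV}{\hat{\bs{V}}}
\newcommand{\stat}{\hat{\mathsf{X}}^{2}}
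\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\bf Blind Spots of Neyman--Pearson Partitions\\ in Regression Model Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Neyman--Pearson partition for the Pearson test of a regression model splits the covariate space by the sign of a suspected departure and subdivides the two classes. We ask whether it detects the departure for which it was built. Consider continuous rules that treat the two classes alike, with $L$ cells, $p$ parameters and a $q$-dimensional space of departures. Some rule identifies the parameters and has local power against each targeted departure if and only if $q\le q^*(L,p)$, a topological number that does not depend on the design. This number is infinite when $L\ge2p$, smaller than $L/2$ when $L<2p$, and a Hurwitz--Radon number when $L=p+1$. Beyond the threshold, an arbitrarily small change in the covariate distribution leaves some least-squares partition with local power equal to size against its own target. Sign classes have positive noncentrality under every subdivision exactly when they come from a quantile regression. Median-regression classes give a chi-square test with an explicit power bound, any number of cells and no rank condition.
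\end{abstract}

\section{Introduction}

A Pearson-type test of a regression model examines the residuals in finitely many cells, and any fixed set of cells misses some alternatives. \citet{DR} therefore let a guiding model choose the cells. Their Neyman--Pearson (NP) partitions, adapted from \citet{GN}, separate the observations at which the fitted guide lies above the fitted null from the others, and then subdivide both classes. The departure cannot cancel within such a cell, so under a simple null it is always detected. Under a composite null, however, the parameters are re-estimated from the cell moments and can absorb the signal. \citet{DR} derive this loss of noncentrality. We ask whether the loss can be total when the guide is exactly right, and whether a better choice of cells can always prevent it.

The null distribution of chi-square tests with data-dependent cells is studied by \citet{Pollard}, \citet{Andrews} and \citet{DV}. \citet{KOS} examine how power depends on the number of cells, and \citet{RG} search numerically for cells suited to a known alternative. Limits on power are also well known. Overidentification tests have local directions of zero noncentrality \citep{Newey}, and omnibus tests have appreciable local power in only finitely many directions \citep{Janssen,Esc}. See \citet{AK} for statistics based on many cells, and \citet{MRS} for designs that defeat the score test in instrumental-variable regression. These results fix a test and then find an unfavorable alternative. Here the order is reversed, because the cells are chosen after the alternative is revealed.

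The obstruction that remains is topological. Its simplest case resembles the argument of \citet{Mairhuber} in approximation theory, where exchanging two points changes the sign of a determinant. Characteristic classes were applied to such interpolation problems by \citet{CH}. We also rely on the work of \citet{Adams} and \citet{ALP} on vector fields on spheres and nonsingular families of matrices. To our knowledge, these tools have not been connected with the choice of cells before.

We obtain three results. First, we determine when a continuous and symmetric NP rule can satisfy the rank condition of \citet{DR} and have positive noncentrality for every departure in a given linear space. The answer is the same for all designs. With $p$ parameters and a space of dimension at least $p-1$, the least number of cells is exactly $2p$, although the test is defined with $p+1$. Second, we show that least-squares (LS) classes lose power whenever the obstruction is present. Third, we characterize the sign classes that no subdivision can spoil, and use them to construct a test with guaranteed power.

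Section~\ref{sec:test} describes the test, and Section~\ref{sec:np} gives the existence criterion. Section~\ref{sec:power} derives its consequences for power, and Section~\ref{sec:choice} presents the modified partition. The proofs are collected in Appendix~A.

\section{The Test Statistic}\label{sec:test}

Let $\{(\varepsilon_i,\bX_i)\}_{i=1}^n$ be i.i.d., where $\bX\in\R^k$ has distribution $P$, $\E(\varepsilon\mid\bX)=0$ and $\E(\varepsilon^2\mid\bX)=\sigma^2(\bX)$. We observe $\bX_i$ and
\[
Y_i=\bz(\bX_i)'\bth_0+s_n\delta(\bX_i)+\varepsilon_i ,
\]
where $\bz$ is a known $\R^p$-valued function. The null hypothesis $H_0$ is $s_n=0$. Local alternatives have $s_n=s/\sqrt n$, and fixed alternatives have $s_n=s\ne0$. The candidate departures are $\delta=\delta_{\bu}=\bh'\bu$, where $\bh$ is a known $\R^q$-valued function and $\bu$ lies in the unit sphere $\Sph$. We omit the argument $\bX$ inside expectations, write $\bz_i=\bz(\bX_i)$ and $\delta_i=\delta(\bX_i)$, and identify sets that differ by a $P$-null set.

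\begin{description}
\item[A1] (i) $p\ge2$, $z_1\equiv1$, and $\E\|\bz\|^2+\E\|\bh\|^2<\infty$;

(ii) $P(\bz'\bs a+\bh'\bs c=0)=0$ for every $(\bs a,\bs c)\ne\bs0$;

(iii) $\sigma^2(\bX)>0$ a.s.\ and $\E\varepsilon^2<\infty$.
\end{description}
Assumption A1(ii) holds, for instance, if $\bX$ has a density on a connected open set on which the components of $(\bz,\bh)$ are linearly independent analytic functions.

Given a sample partition with $L$ cells, let $\bw_i\in\R^L$ be the vector of cell indicators of observation $i$, and let $\tilde U_i$ be the LS residual of $Y_i$ on $\bz_i$. The statistic of \citet{DR} is
\begin{equation}\label{eq:stat}
\stat=\min_{\bth\in\R^p}\hV_{\bth}'\hat{\bSig}^{-1}\hV_{\bth},\quad
\hV_{\bth}=\frac1{\sqrt n}\sum_{i=1}^n(Y_i-\bz_i'\bth)\bw_i,\quad
\hat{\bSig}=\diag\Bigl(\frac1n\sum_{i=1}^n\tilde U_i^2\bw_i\Bigr).
\end{equation}
Put $\hM=n^{-1}\sum_i\bw_i\bz_i'$ and $\hat d=L-\rank\hM$, so that $\hat d=L-p$ in the full-rank case. The test rejects when $\stat>\chi^2_{\hat d,1-\alpha}$.

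For a population partition $\bGam$ whose cells have positive probability, let $\mathbf 1_{\bGam}$ be the vector of cell indicators. Set $\dM=\E[\mathbf 1_{\bGam}\bz']$, $\bD=\E[\delta\mathbf 1_{\bGam}]$ and $\bSig_0=\diag\E[\sigma^2\mathbf 1_{\bGam}]$. Suppose that the sample cells converge to $\bGam$ and that the \emph{rank condition} $\rank\dM=p$ holds. Under the regularity conditions of \citet[Theorem~3]{DR}, the local power is then $\pi_{L-p}\{s^2\lambda(\bGam)\}$, where
\[
\lambda(\bGam)=\min_{\bt\in\R^p}(\bD-\dM\bt)'\bSig_0^{-1}(\bD-\dM\bt),\qquad
\pi_d(\lambda)=\Pr\{\chi^2_d(\lambda)>\chi^2_{d,1-\alpha}\}.
\]
We call $\bGam$ \emph{adequate} for $\delta$ if the rank condition holds and $\lambda(\bGam)>0$. Equivalently, $(\dM,\bD)$ has rank $p+1$, so that no nontrivial linear combination of $\bz$ and $\delta$ integrates to zero over every cell. We call $\bGam$ \emph{blind} to $\delta$ if the rank condition holds and $\lambda(\bGam)=0$.

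\section{Neyman--Pearson Partitions}\label{sec:np}

In this section and the next, $L=2b>p$. An \emph{NP rule} assigns to each $\bu\in\Sph$ disjoint Borel sets $C_1(\bu),\dots,C_b(\bu)$ of positive probability with two properties.
\begin{description}
\item[R1] Their union $A(\bu)$ equals $\{\delta_{\bu}>\bz'\bt\}$ for some $\bt$ depending on $\bu$, and $A(-\bu)$ is the complement of $A(\bu)$.
\item[R2] $P\{C_\ell(\bs v)\triangle C_\ell(\bu)\}\to0$ as $\bs v\to\bu$, for every $\ell$ and $\bu$.
\end{description}
The partition tailored to $\delta_{\bu}$ is
\[
\bGam(\bu)=\bigl(C_1(\bu),\dots,C_b(\bu),C_1(-\bu),\dots,C_b(-\bu)\bigr).
\]
Thus $\delta$ and $-\delta$ receive the same cells. With a nested guide, the sign of the fitted coefficient on $\delta$ is random under $H_0$, and this symmetry is what lets the sample cells converge \citep[Example~3]{DR}. The rule may otherwise use full knowledge of $P$, $\bz$ and $\delta$.

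The leading case uses \emph{quantile subdivisions}. Fix functions $\psi_1,\dots,\psi_{b-1}$ of $\bX$ with continuous distributions. From a class $A$, remove the set of probability $P(A)/b$ on which $\psi_1$ is smallest. Remove a set of the same probability from the remainder using $\psi_2$, and so on. Taking the $\psi_\ell$ to be coordinates gives the balanced coordinate (BC) cells of \citet{DR}, and taking them all equal gives their Index cells. An \emph{LS rule} applies a quantile subdivision to $A(\bu)=\{\Delta_{\bu}>0\}$, where $\Delta_{\bu}$ is the residual from the population LS projection of $\delta_{\bu}$ on $\bz$. By Lemma~\ref{lem:ls}, it is an NP rule.

The difficulty is already visible when $p=3$, $L=4$ and $q=2$. Replacing $\bu$ by $-\bu$ exchanges two pairs of rows of the square matrix $(\dM,\bD)$ and changes the sign of its last column. Its determinant is therefore a continuous odd function on the circle, and must vanish somewhere.

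For the general case, put $N=b-1$ and $d=L-p$. Let $q^*(L,p)$ be the supremum of the integers $q$ for which there is a continuous map $\bK:\Sph\to\R^{N\times(p-1)}$ with
\begin{equation}\label{eq:K}
\rank\begin{pmatrix}\bK(\bu)\\ \bK(-\bu)\end{pmatrix}=p-1\qquad\text{for all }\bu\in\Sph .
\end{equation}
By restriction to subspheres, such a map exists for every $q\le q^*(L,p)$. If $N$ is an odd multiple of $2^{4a+c}$, with $0\le c\le3$, its Hurwitz--Radon number is $\rho(N)=8a+2^c$.

\begin{theorem}\label{thm:main}
Under A1(i)--(ii), there is an NP rule such that $\bGam(\bu)$ is adequate for $\delta_{\bu}$ for every $\bu\in\Sph$ if and only if $q\le q^*(L,p)$. Moreover,
\begin{itemize}
\item[(a)] if $L\ge2p$, then $q^*(L,p)=\infty$;
\item[(b)] if $L<2p$, then $d\le q^*(L,p)\le\min\{j\ge d:\binom Nj\text{ is odd}\}\le L/2-1$;
\item[(c)] if $L=p+1$, then $q^*(L,p)=\rho(L/2-1)$.
\end{itemize}
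\end{theorem}

In particular, when $q\ge p-1$, an everywhere adequate rule exists if and only if $L\ge2p$. This covers a linear null with one nonlinear term per covariate. Part~(a) asserts the existence of a good rule, which need not be an LS rule.

By linear algebra, a partition fixed in advance can be adequate for all $\delta_{\bu}$ only if $q\le L-p$. Part~(b) shows that tailored cells obey the same bound whenever $\binom Nd$ is odd. This happens when $L=2p-2$, and whenever $L<2p$ is a power of two. Table~\ref{tab} gives the first values. They follow from Theorem~\ref{thm:main} and the fact that $q^*$ is nonincreasing in $p$, as one sees by deleting a column of $\bK$.

\begin{table}[ht]
\centering
\caption{The threshold $q^*(L,p)$. Dashes mark $L\le p$.}\label{tab}
\smallskip
\begin{tabular}{ccccccc}
\toprule
$L$ & $p=3$ & $p=4$ & $p=5$ & $p=6$ & $p=7$ & $p=8$\\
\midrule
4 & 1 & -- & -- & -- & -- & --\\
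6 & $\infty$ & 2 & 2 & -- & -- & --\\
8 & $\infty$ & $\infty$ & 3 & 2 & 1 & --\\
10 & $\infty$ & $\infty$ & $\infty$ & 4 & 4 & 4\\
12 & $\infty$ & $\infty$ & $\infty$ & $\infty$ & 5 & 4\\
14 & $\infty$ & $\infty$ & $\infty$ & $\infty$ & $\infty$ & 6\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Nonlinear models]
For a nonlinear null, $\bz$ is replaced by the gradient of the regression function at $\bth_0$. Theorem~\ref{thm:main} remains true if $z_1\equiv1$ is weakened to $z_1>0$, as in a Cobb--Douglas model with a scale parameter. Its proof uses only first moments, so it can be applied to $\bz/z_1$ and $\bh/z_1$ under the distribution $z_1\,dP/\E z_1$.
\end{remark}

\begin{remark}[The remaining values]\label{rem:imm}
Let $d\ge2$ and $q\ge2$, and take $N=2^r-q$ with $r$ sufficiently large, $L=2N+2$ and $p=L-d$. Then $q\le q^*(L,p)$ if and only if the projective space $\RP$ can be immersed in $\R^{q+d-2}$; see Section~\ref{app:main}. A formula for all values of $q^*$ would thus solve the classical immersion problem for projective spaces. \citet{FTY} found a reduction of this kind in motion planning.
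\end{remark}

\section{Power of Least-Squares Partitions}\label{sec:power}

An inadequate partition is either blind or violates the rank condition. The second possibility might seem to be only a gap in the asymptotic theory. We now show that, for LS rules, both entail a loss of power.

The sample LS partition for $\delta$ uses the class $\{\delta>\bz'\hat{\bt}\}$ and its complement, where $\hat{\bt}$ is the LS coefficient of $\delta_i$ on $\bz_i$. In a class with $m$ observations, each of the $b-1$ cuts removes $\lfloor m/b\rfloor$ of them. Up to labels, ties and rounding, this is the NP partition of \citet{DR} for the guide that adds the true departure $\delta$ to the null regressors.

\begin{description}
\item[A2] $P\{\bz'\bs a+(\bz'\bs c)\Delta_{\bu}=0\}=0$ for every $\bu\in\Sph$ and $(\bs a,\bs c)\ne\bs0$.
\end{description}
When $\bz=(1,\bs x')'$, A2 excludes residuals that agree with a ratio of affine functions on a set of positive probability. If $\bX$ has a density, it holds for logarithmic departures and for nonlinear polynomial ones.

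\begin{theorem}\label{thm:ls}
Assume A1, A2 and $q>q^*(L,p)$. For every LS rule there is a $\bu\in\Sph$ such that the test tailored to $\delta=\delta_{\bu}$ has the following properties.
\begin{itemize}
\item[(a)] There is a bounded function $g$ with $\E g=0$ such that, for all small $\eta>0$, the covariate distribution $dP_\eta=(1+\eta g)\,dP$ leads to the same partition $\bGam(\bu)$ and makes it blind to $\delta$. Under $P_\eta$, the rejection probability against $s_n=s/\sqrt n$ tends to $\alpha$ for every $s$. If $\bGam(\bu)$ satisfies the rank condition under $P$, one can take $g=0$.
\item[(b)] Under $P$ itself, with normal errors independent of $\bX$, the type II error probability $\beta_n$ against any fixed alternative $s_n=s$ satisfies $n^{-1}\log\beta_n\to0$.
\end{itemize}
\end{theorem}

By part~(a), designs with a blind spot come arbitrarily close to every design. Part~(b) needs no change of design. However strong the signal, the type II error does not decrease exponentially.

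\paragraph{Example 1 (linear against linear--log).}
Let $\bX$ be uniform on $[0,1]^k$, with $k\ge2$, $\bz=(1,\bs x')'$ and $\bh=(\log x_1,\dots,\log x_k)'$. These are the covariates and departures of Design~2 in \citet{DR}, here used with a nested guide. Since $q=p-1$, Theorem~\ref{thm:ls} applies to every even $L$ with $k+1<L\le2k$.

For $L=2k$ and BC cuts on $x_1,\dots,x_{k-1}$, an explicit blind spot is $\delta=\log x_k$. Its residual is $\Delta=\log x_k-3x_k+5/2$, which is positive on an interval with endpoints in $(0.11,0.12)$ and $(0.72,0.73)$. The mean of $X_k$ therefore differs between the classes, and some function $\log x_k-a-cx_k$ has mean zero in both. By independence it has mean zero in every cell, so $\lambda=0$.

The rank condition nevertheless holds. If an affine function has mean zero in every cell, comparing consecutive cells of one class, from the last to the first, shows that its coefficients on $x_{k-1},\dots,x_1$ vanish. Comparing the classes removes the other two coefficients. One might blame this failure on the absence of a cut on $x_k$. Theorem~\ref{thm:main} shows that no other NP rule with $2k$ cells is adequate for all linear--log departures either.

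\section{Partition Choice}\label{sec:choice}

The loss of power can be traced to the projection that defines the classes. Fix $\delta=\delta_{\bu}$, and let $Q_\tau(r)=r(\tau-1\{r<0\})$ be the quantile regression loss of \citet{KB}. In this section $L\ge2$ is arbitrary, and each class is allotted a fixed positive number of cells.

\begin{theorem}\label{thm:char}
Assume A1. Let $A=\{\delta>\bz'\bt_0\}$ and $\tau=1-P(A)\in(0,1)$. Then $\lambda(\bGam)>0$ for every subdivision $\bGam$ of $A$ and $A^c$ into cells of positive probability if and only if $\bt_0$ minimizes $\E Q_\tau(\delta-\bz'\bt)$.
\end{theorem}

Sufficiency rests on the classical orthogonality between the regressors and the quantile regression scores. The choice $\tau=1/2$, that is, least absolute deviations (LAD), treats $\delta$ and $-\delta$ alike. By Theorems~\ref{thm:main} and~\ref{thm:char}, any NP rule with LAD classes must violate the rank condition for some departure when $q>q^*(L,p)$. We therefore need a test that does not rely on that condition.

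Let $(a_1,\dots,a_n)$ be a vertex solution of the linear program
\begin{equation}\label{eq:lp}
\max\Bigl\{\sum_{i=1}^na_i\delta_i:\ \sum_{i=1}^na_i\bz_i=\bs0,\ |a_i|\le1\Bigr\}
=\min_{\bt}\sum_{i=1}^n|\delta_i-\bz_i'\bt|=:n\hat\mu ,
\end{equation}
where the equality is linear programming duality. The numbers $(1+a_i)/2$ are the regression rank scores of \citet{GJ} at the median, computed here from the departure instead of the response. Each $a_i$ is the sign of the LAD residual when that residual is nonzero, and at most $p$ of the $a_i$ lie in $(-1,1)$.

The \emph{LAD partition} puts observations with $a_i=1$ in one class and those with $a_i=-1$ in the other. Each class then has at least $n/2-p$ members. Subdivide the classes by any method that uses only the covariates and, for some constant $c>0$ and all large $n$, leaves at least $cn$ observations in each cell. Each remaining observation is shared between the first cells of the two classes, with entries $(1+a_i)/2$ and $(1-a_i)/2$ in $\bw_i$. The statistic is still \eqref{eq:stat}. Let $\mu=\min_{\bt}\E|\delta-\bz'\bt|$, which is positive by A1(ii).

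\begin{theorem}\label{thm:lad}
Under A1, the test based on the LAD partition has the following properties.
\begin{itemize}
\item[(a)] Under $H_0$, its rejection probability tends to $\alpha$.
\item[(b)] Under $s_n=s/\sqrt n$, its rejection probability given the covariates is at least
\[
\pi_{\hat d}\bigl(s^2\mu^2/\E\varepsilon^2\bigr)+o(1)\qquad\text{a.s.}
\]
\item[(c)] If $\bz$ and $\delta$ are bounded and the errors are normal and independent of $\bX$, then $\limsup n^{-1}\log\beta_n<0$ under every fixed alternative $s_n=s$.
\end{itemize}
\end{theorem}

The cells need not converge, and $L$ need not exceed $p$. With $L=2$, for instance, the two rows of $\hM$ are equal and $\hat d=1$ for every $p$. In Example~1, the LAD class for $\log x_k$ is $\{1/4<x_k<3/4\}$ and $\mu=\frac12\log(27/16)$. The noncentrality thus rises from zero to at least $0.068\,s^2/\E\varepsilon^2$.

\section{Conclusions}

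Knowing the alternative does not ensure that an NP partition detects it. For continuous symmetric rules, whether identification and power can hold together for a whole space of departures depends only on $L$, $p$ and $q$. Large spaces require $2p$ cells. Beyond the threshold $q^*$, LS classes lose power. LAD classes keep both size and power, and give up only the identification of $\bth_0$ from the cells, which a test of a linear null does not need. Theorem~\ref{thm:main} does not cover unequal numbers of cells in the two classes or discontinuous subdivisions, whereas Theorems~\ref{thm:char} and~\ref{thm:lad} allow both. We have not studied finite-sample performance, or the null distribution when $\bu$ is estimated from the same responses.

\bigskip
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
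\begin{center}{\large\bf APPENDIX A: PROOFS OF THE THEOREMS}\end{center}

We write $P_n$ for the empirical distribution of the covariates, and set $\sigma_i^2=\sigma^2(\bX_i)$, $\hD=n^{-1}\sum_i\delta_i\bw_i$ and $\hV_0=n^{-1/2}\sum_i\varepsilon_i\bw_i$. By A1(ii), $z_2$ has a continuous distribution, so $P$ is nonatomic. Also, by continuity and compactness,
\begin{equation}\label{eq:coercive}
\inf_{\|\bs v\|=1}\E|(\bz',\bh')\bs v|>0 .
\end{equation}

\section{Proof of Theorem 1}\label{app:main}

\begin{lemma}\label{lem:ladclass}
Under A1(i)--(ii), let $A(\bu)=\{\delta_{\bu}>\bz'\bt\}$, where $\bt$ minimizes $\E|\delta_{\bu}-\bz'\bt|$. This set does not depend on the minimizer and is continuous in $\bu$ in the sense of R2. It satisfies $A(-\bu)=A(\bu)^c$ and $\E[\bz1_{A(\bu)}]=\E\bz/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:coercive}, minimizers exist and are bounded uniformly in $\bu$. By A1(ii) the criterion is differentiable, so $a=\operatorname{sign}(\delta_{\bu}-\bz'\bt)$ satisfies $\E[a\bz]=\bs0$. This is the last claim. If $\bt_1$ is another minimizer, then
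\[
\E[a(\delta_{\bu}-\bz'\bt_1)]=\E[a(\delta_{\bu}-\bz'\bt)]=\E|\delta_{\bu}-\bz'\bt_1| ,
\]
so its residual also has sign $a$ a.s. Since $-\bt$ is a minimizer at $-\bu$, we have $A(-\bu)=A(\bu)^c$. Finally, if $\bu_m\to\bu$, every limit point of the corresponding minimizers is a minimizer at $\bu$. Dominated convergence along subsequences gives continuity.
\end{proof}

\paragraph{Step 1: From a rule to a matrix.}
Take any NP rule and let
\[
\mathcal T(\bu)=\bigl\{\bt:\ \E[(\delta_{\bu}-\bz'\bt)1_{A(\bu)}]>0>\E[(\delta_{\bu}-\bz'\bt)1_{A(-\bu)}]\bigr\}.
\]
This set is convex, it is nonempty by R1 and A1(ii), and $\mathcal T(-\bu)=-\mathcal T(\bu)$. By R2, each of its points belongs to $\mathcal T(\bs v)$ for all $\bs v$ near $\bu$. A partition of unity therefore gives a continuous selection $\bt(\bu)\in\mathcal T(\bu)$. Replacing it by $\{\bt(\bu)-\bt(-\bu)\}/2$ makes it odd. Put $f_{\bu}=\delta_{\bu}-\bz'\bt(\bu)$, so that $f_{-\bu}=-f_{\bu}$.

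The $2\times2$ matrix of integrals of $(1,f_{\bu})$ over $A(\bu)$ and $A(-\bu)$ is nonsingular, because of the signs of its entries. Hence, for $j=2,\dots,p$, there is a unique $r_{j,\bu}\in z_j+\operatorname{span}(1,f_{\bu})$ that integrates to zero over both classes. Its coefficients are continuous in $\bu$, and $r_{j,-\bu}=r_{j,\bu}$ by uniqueness. Define the continuous matrix
\[
\bK_C(\bu)=\bigl(\E[r_{j,\bu}1_{C_\ell(\bu)}]\bigr)_{1\le\ell\le N,\ 2\le j\le p}.
\]
The nontrivial combinations of $\bz$ and $\delta_{\bu}$ that integrate to zero over both classes are exactly the functions $\sum_jc_jr_{j,\bu}$ with $\bs c\ne\bs0$. Such a function integrates to zero over all cells if and only if it does so over the first $N$ cells of each class, that is, if and only if $\bK_C(\bu)\bs c=\bK_C(-\bu)\bs c=\bs0$. Thus the rule is everywhere adequate if and only if $\bK_C$ satisfies \eqref{eq:K}. In particular, $q\le q^*(L,p)$ is necessary.

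\paragraph{Step 2: From a matrix to a rule.}
Let $\bK$ satisfy \eqref{eq:K}, with rows $\bs k_\ell(\bu)'$. We may center $z_2,\dots,z_p$, so that $\E\bz=\bs e_1$, the first coordinate vector. Use the classes of Lemma~\ref{lem:ladclass}. Then $\E[\bz1_{A(\bu)}]=\bs e_1/2$, and hence $r_{j,\bu}=z_j$.

Put $\bs\zeta=\bz/\|\bz\|$ and $\bs G(\bu)=\E[1_{A(\bu)}\bz\bs\zeta']$. This matrix is continuous in $\bu$ and positive definite by A1(ii). Define $\bs\gamma_0=\bs\gamma_b=\bs0$ and
\[
\bs\gamma_\ell(\bu)=\bs G(\bu)^{-1}\sum_{i=1}^{\ell}\begin{pmatrix}0\\ \bs k_i(\bu)\end{pmatrix},\qquad1\le\ell\le N .
\]
Fix $\eta>0$ such that $\eta\|\bs\gamma_\ell(\bu)\|\le1/(4b)$ for all $\ell$ and $\bu$.

The family $\{\bz1_{A(\bu)}:\bu\in\Sph\}$ is compact in $L^1(P)$. Given $\kappa>0$, approximating a finite net by simple functions gives a finite $\sigma$-field $\mathcal F$ with
\begin{equation}\label{eq:approx}
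\sup_{\bu}\E\bigl\|\bz1_{A(\bu)}-\E[\bz1_{A(\bu)}\mid\mathcal F]\bigr\|\le\kappa .
\end{equation}
Let $J$ be the conditional probability integral transform of $z_2$ given $\mathcal F$. It is a function of $\bX$ that is uniform on $(0,1)$ and independent of $\mathcal F$. Set
\[
\omega_\ell(\bu)=\frac\ell b+\eta\,\bs\gamma_\ell(\bu)'\E[\bs\zeta\mid\mathcal F],\qquad
C_\ell(\bu)=A(\bu)\cap\{\omega_{\ell-1}(\bu)<J\le\omega_\ell(\bu)\}.
\]
The thresholds are $\mathcal F$-measurable and increase from $\omega_0=0$ to $\omega_b=1$, so R1 holds. The events $\{J\le\omega_\ell(\bu)\}$ and $\{J\le\omega_\ell(\bs v)\}$ differ with probability at most $\eta\|\bs\gamma_\ell(\bu)-\bs\gamma_\ell(\bs v)\|$, so R2 holds.

To compute $\E[\bz1_{C_\ell(\bu)}]$, replace $\bz1_{A(\bu)}$ by its conditional expectation, integrate out $J$, and use \eqref{eq:approx} once more. Uniformly in $\bu$,
\[
\E[\bz1_{C_\ell(\bu)}]=\frac{\bs e_1}{L}+\eta\,\bs G(\bu)\{\bs\gamma_\ell(\bu)-\bs\gamma_{\ell-1}(\bu)\}+O(\kappa),\qquad1\le\ell\le b .
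\]
The first coordinate gives $P\{C_\ell(\bu)\}=1/L+O(\kappa)$, and the others give $\bK_C=\eta\bK+O(\kappa)$. The smallest singular value of the matrix in \eqref{eq:K} is bounded away from zero on the sphere. For small $\kappa$, therefore, the cells have positive probability and $\bK_C$ satisfies \eqref{eq:K}. By Step~1 the rule is everywhere adequate.

\paragraph{Step 3: Parts (a) and (b).}
If $L\ge2p$, then $N\ge p-1$, and a constant $\bK$ of rank $p-1$ satisfies \eqref{eq:K} for every $q$. This proves (a).

Let $\mathcal E$ be the vector bundle over $\RP$ obtained from $\Sph\times\R^N\times\R^N$ by identifying $(\bu,\bs v_1,\bs v_2)$ with $(-\bu,\bs v_2,\bs v_1)$. Its sections are the maps $\bu\mapsto(\bs k(\bu),\bs k(-\bu))$ with $\bs k$ continuous. The coordinates $\bs v_1\pm\bs v_2$ show that $\mathcal E\cong\underline{\R}^N\oplus N\xi$, where $\underline{\R}^N$ is the trivial bundle and $\xi$ is the canonical line bundle. Condition \eqref{eq:K} asks for $p-1$ everywhere independent sections of $\mathcal E$. Since $2N-(p-1)=d-1$, it can be met if and only if
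\begin{equation}\label{eq:split}
\underline{\R}^N\oplus N\xi\ \cong\ \underline{\R}^{p-1}\oplus\nu\qquad\text{for some bundle $\nu$ of rank }d-1 .
\end{equation}
A bundle of rank $r$ over a complex of dimension $m\le r$ has $r-m$ independent sections \citep[chap.~9]{Hus}. Hence \eqref{eq:split} holds for $q=d$, and $q^*\ge d$.

The mod~2 cohomology ring of $\RP$ is $\mathbb Z_2[x]/(x^q)$, and the total Stiefel--Whitney class of $\xi$ is $1+x$ \citep[sec.~4]{MS}. By the Whitney product formula, \eqref{eq:split} implies $w(\nu)=(1+x)^N$. The classes of $\nu$ vanish above its rank, so $\binom Nj$ is even for $d\le j\le q-1$. If $L<2p$, then $d\le N$ and $\binom NN=1$. This proves (b).

\paragraph{Step 4: Part (c).}
If $d=1$, then \eqref{eq:split} implies $N([\xi]-1)=0$ in $\widetilde{KO}(\RP)$. By \citet[Theorem~7.4]{Adams}, $[\xi]-1$ has order $2^{\phi(q-1)}$, where $\phi(m)$ counts the integers in $\{1,\dots,m\}$ congruent to $0$, $1$, $2$ or $4$ modulo $8$. For $0\le c\le3$, we have $\phi(q-1)\le4a+c$ if and only if $q\le8a+2^c$. Hence $q\le\rho(N)$.

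Conversely, for $q\le\rho(N)$ the Hurwitz--Radon construction gives $N\times N$ matrices $\bs H_1,\dots,\bs H_q$ such that $\bs H(\bu)=\sum_ju_j\bs H_j$ is nonsingular for all $\bu\ne\bs0$ \citep{ALP}. Since $p-1=2N$, the map $\bK(\bu)=(\bs I_N,\bs H(\bu))$ satisfies \eqref{eq:K}. \hfill$\blacksquare$

\paragraph{Proof of Remark~\ref{rem:imm}.}
Take $r\ge\phi(q-1)$ with $N\ge\max(q,d)$. The tangent bundle $T$ of $\RP$ satisfies $T\oplus\underline{\R}\cong q\xi$, so $T\oplus N\xi$ is stably trivial. Stably isomorphic bundles of equal rank greater than $q-1$ over $\RP$ are isomorphic \citep[chap.~9]{Hus}. Therefore \eqref{eq:split} holds if and only if $T\oplus\nu$ is trivial for some $\nu$ of rank $d-1\ge1$. By \citet{Hirsch}, this is equivalent to the existence of an immersion of codimension $d-1$. \hfill$\square$

\section{Proof of Theorem 2}

\begin{lemma}\label{lem:ls}
Under A1, an LS rule is an NP rule. For each $\bu$, its sample cells satisfy $P_n\{\hat\Gamma_\ell\triangle\Gamma_\ell(\bu)\}\to0$, $\hM\to\dM$ and $\hD\to\bD$ a.s.
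\end{lemma}

\begin{proof}
Let $C=R\cap\{\psi\le\omega\}$ and $C^*=R^*\cap\{\psi\le\omega^*\}$. If $\omega\le\omega^*$, then $C\setminus C^*\subset R\setminus R^*$. By symmetry, for any thresholds and any probability measure $F$,
\begin{equation}\label{eq:cut}
F(C\triangle C^*)\le2F(R\triangle R^*)+|F(C)-F(C^*)| .
\end{equation}
The residual $\Delta_{\bu}$ is linear in $\bu$, has mean zero and is a.s.\ nonzero. The classes therefore satisfy R1, have positive probability and are continuous in $\bu$. Applying \eqref{eq:cut} with $F=P$ to the successive cuts gives R2.

The coefficient $\hat{\bt}$ converges a.s.\ to its population value $\bt$. The sample and population classes differ only where $|\Delta_{\bu}|\le\|\bz\|\|\hat{\bt}-\bt\|$, and the $P_n$-measure of this set tends to zero. In a class $A$, the $P_n$-measures of each sample cell and of its population counterpart both tend to $P(A)/b$. Now apply \eqref{eq:cut} successively with $F=P_n$. The Cauchy--Schwarz inequality and the strong law give the convergence of $\hM$ and $\hD$.
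\end{proof}

\begin{lemma}\label{lem:clt}
Assume A1 and $s_n=s/\sqrt n$, with $s\in\R$. Let the $\bw_i$ be probability vectors that depend only on $\bX_1,\dots,\bX_n$, and let all but at most $p$ of them be coordinate vectors. Suppose that $\hat d\ge1$ and $\liminf_n\min_\ell n^{-1}\sum_iw_{i\ell}>0$ a.s. Put
\[
\bar{\bSig}=\diag\Bigl(\frac1n\sum_i\sigma_i^2\bw_i\Bigr),\qquad
\hat\lambda=\min_{\bt}(\hD-\hM\bt)'\bar{\bSig}^{-1}(\hD-\hM\bt).
\]
Then, a.s., $\|\bar{\bSig}^{-1}\|=O(1)$ and the rejection probability given the covariates is $\pi_{\hat d}(s^2\hat\lambda)+o(1)$.
\end{lemma}

\begin{proof}
Condition on a covariate sequence along which the countably many strong laws used below hold. The diagonal entries of $\bar{\bSig}$ are at most $n^{-1}\sum_i\sigma_i^2$. For any $\kappa>0$, they are at least $\kappa\{n^{-1}\sum_iw_{i\ell}-P_n(\sigma^2<\kappa)\}$. By A1(iii) they are eventually bounded away from zero and infinity. Moreover,
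\begin{equation}\label{eq:lind}
\lim_{m\to\infty}\lim_{n\to\infty}\frac1n\sum_i\E\bigl[\varepsilon_i^21\{|\varepsilon_i|>m\}\mid\bX_i\bigr]=0 .
\end{equation}
This gives the Lindeberg condition and $\max_i\sigma_i^2=o(n)$. Hence $\hV_0$ has covariance $\bar{\bSig}+o(1)$, and $\bar{\bSig}^{-1/2}\hV_0\to_d\mathcal N_L(\bs0,\bs I_L)$. Truncation at $m$, Chebyshev's inequality and \eqref{eq:lind} also give $n^{-1}\sum_i(\varepsilon_i^2-\sigma_i^2)\bw_i=o_P(1)$.

The conditional mean of $n^{-1}\sum_i(\tilde U_i-\varepsilon_i)^2$ is at most $2p\max_i\sigma_i^2/n+2s^2n^{-2}\sum_i\delta_i^2$, which tends to zero. Thus $\hat{\bSig}=\bar{\bSig}+o_P(1)$. The quadratic forms defined by their inverses agree up to a factor $1+o_P(1)$ uniformly in their argument, so
\[
\stat=\{1+o_P(1)\}\bigl\|\hat{\bs\Pi}\bar{\bSig}^{-1/2}(\hV_0+s\hD)\bigr\|^2 .
\]
Here $\hat{\bs\Pi}$ is the projection, of rank $\hat d$, onto the orthogonal complement of the columns of $\bar{\bSig}^{-1/2}\hM$. Given the covariates, $\hat{\bs\Pi}$ and $\bar{\bSig}^{-1/2}\hD$ are nonrandom and bounded. Every subsequence has a further subsequence along which both converge. Along it, $\hat d$ is eventually constant and $\stat$ converges in distribution to $\chi^2_{\hat d}(s^2\lim\hat\lambda)$. The claim follows.
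\end{proof}

\paragraph{Step 1: A nearby blind design.}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:ls}, there is a $\bu$ for which $\bGam=\bGam(\bu)$ is not adequate. Write $\Delta=\Delta_{\bu}$ and $\bD^\circ=\E[\Delta\mathbf 1_{\bGam}]$. Then $\bD^\circ$ and the columns of $\dM$ lie in some $p$-dimensional subspace $\mathcal V\subset\R^L$. The first column of $\dM$ is the vector of cell probabilities, which is nonzero. We can thus choose a matrix $\bs B$ with zero first column such that the columns of $\dM+\bs B$ form a basis of $\mathcal V$. In this basis, the determinant of $\dM+\eta\bs B$ is a polynomial in $\eta$ that equals one at $\eta=1$. Hence the columns of $\dM+\eta\bs B$ form a basis of $\mathcal V$ for all small $\eta>0$.

Consider the integrable functions
\[
z_j1_{\Gamma_\ell}\quad(j\le p,\ \ell\le L),\qquad\Delta1_{\Gamma_\ell}\quad(\ell\le L),\qquad z_j\Delta\quad(2\le j\le p).
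\]
They are linearly independent, as one sees by restricting a vanishing combination to each cell and applying A2. Their integrals against a bounded function $g$ can therefore be prescribed arbitrarily. Indeed, a vector orthogonal to all attainable values would give a combination that vanishes a.s. Choose $g$ with
\[
\E[g\mathbf 1_{\bGam}\bz']=\bs B,\qquad\E[g\Delta\mathbf 1_{\bGam}]=\bs0,\qquad\E[gz_j\Delta]=0\quad(2\le j\le p).
\]
If $\rank\dM=p$, take $\bs B=\bs0$ and $g=0$.

Since $\bs B$ has zero first column, $P_\eta$ is, for small $\eta$, a probability measure equivalent to $P$ that gives each cell its original probability. Under $P_\eta$, $\Delta$ is still orthogonal to $\bz$, so it is still the LS residual of $\delta$. The classes and the cuts are therefore unchanged. The Jacobian becomes $\dM+\eta\bs B$, whose column space is $\mathcal V$, while $\bD^\circ\in\mathcal V$ is unchanged. Since $\delta-\Delta$ is a combination of $\bz$, the partition is blind to $\delta$ under $P_\eta$.

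Assumption A1 holds under $P_\eta$, with the conditional law of $\varepsilon$ held fixed. Lemma~\ref{lem:ls} then gives
\begin{equation}\label{eq:blind}
\min_{\bt}\|\hD-\hM\bt\|\to0\qquad\text{a.s.\ under }P_\eta .
\end{equation}
By Lemma~\ref{lem:clt}, $\hat\lambda\to0$ and the rejection probability tends to $\alpha$. This proves (a).

\paragraph{Step 2: The error exponent.}
Let $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $c=\min_\ell P(\Gamma_\ell)/2$, and fix $\kappa>0$ and a small $\eta>0$. Let $\Omega_n$ be the set of covariate samples for which each cell has at least $cn$ observations and $\|\hD-\hM\bt\|\le\kappa$ for some $\bt$. By \eqref{eq:blind} and Lemma~\ref{lem:ls}, $P_\eta^n(\Omega_n)\to1$. Hence $P^n(\Omega_n)\ge\frac12(1+\eta\|g\|_\infty)^{-n}$ for large $n$.

Condition on a sample in $\Omega_n$ and take such a $\bt$. Then
\[
\hV_{\bth_0+s\bt}=\hV_0+s\sqrt n(\hD-\hM\bt),
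\]
and $\hV_0$ has independent centered normal coordinates with variances in $[c\sigma^2,\sigma^2]$. Put $r^2=c\sigma^2\chi^2_{1,1-\alpha}/2$. Bounding the normal density from below shows that $\|\hV_{\bth_0+s\bt}\|\le r$ with probability at least
\[
c_1\exp\bigl\{-(r+|s|\kappa\sqrt n)^2/(2c\sigma^2)\bigr\},
\]
where $c_1>0$ does not depend on $n$ or on the sample.

Next, $n\hat\Sigma_{\ell\ell}$ is at least the residual sum of squares from regressing $Y$ on $(\bz,\delta)$ within cell $\ell$. This sum is $\sigma^2$ times a chi-square variable with at least $cn-p-1$ degrees of freedom. The $L$ sums are independent of $\hV_0$ because $z_1\equiv1$. For large $n$ they all exceed $cn\sigma^2/2$ with probability at least $1/2$. When both events occur, $\stat\le\chi^2_{1,1-\alpha}$ and the test accepts. Therefore
\[
\liminf_{n\to\infty}n^{-1}\log\beta_n\ge-\log(1+\eta\|g\|_\infty)-\frac{s^2\kappa^2}{2c\sigma^2}.
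\]
Letting $\eta$ and $\kappa$ tend to zero proves (b). \hfill$\blacksquare$

\section{Proof of Theorem 3}

Let $a=\tau-1_{A^c}$. The criterion is convex and, by A1(ii), differentiable. Thus $\bt_0$ minimizes it if and only if $\E[a\bz]=\bs0$, which is equivalent to $\E(\bz\mid A)=\E(\bz\mid A^c)$.

Suppose that this holds. For any subdivision, $a=\bs c'\mathbf 1_{\bGam}$ for some $\bs c\in\R^L$. Then $\bs c'\dM=\bs0'$, whereas $\bs c'\bD=\E Q_\tau(\delta-\bz'\bt_0)>0$. Hence $\bD$ is not in the column space of $\dM$, and $\lambda(\bGam)>0$.

Suppose that it fails. Since $z_1\equiv1$, the vectors $\E[\bz1_A]$ and $\E[\bz1_{A^c}]$ are then linearly independent. Some $f=\delta-\bz'\bt$ therefore integrates to zero over both classes. By Lyapunov's convexity theorem, the nonatomic vector measure $C\mapsto(P(C),\E[f1_C])$ has convex range on the subsets of any Borel set. Applying this repeatedly splits each class into the allotted number of equiprobable cells, over each of which $f$ integrates to zero. For this subdivision, $\lambda(\bGam)=0$. \hfill$\blacksquare$

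\section{Proof of Theorem 4}

\paragraph{Step 1: The sign contrast.}
Let $\bs e\in\R^L$ have entries $1$ for the cells of the positive class and $-1$ for the others. Then $\bs e'\bw_i=a_i$, so \eqref{eq:lp} gives $\bs e'\hM=\bs0'$ and $\bs e'\hD=\hat\mu$. In particular, $\hat d\ge1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\hat\lambda\ge\frac{\hat\mu^2}{n^{-1}\sum_i\sigma_i^2},\qquad
\stat\ge\frac{(\sum_ia_iY_i)^2}{\sum_i\tilde U_i^2}\ge\frac{(ns_n\hat\mu+\sum_ia_i\varepsilon_i)^2}{\sum_i(s_n\delta_i+\varepsilon_i)^2}.
\end{equation}

\paragraph{Step 2: Size and local power.}
Put $f_{\bs v}=(\bz',\delta)\bs v$, which is Lipschitz in $\bs v$ with an integrable constant. Then $n^{-1}\sum_i|f_{\bs v}(\bX_i)|\to\E|f_{\bs v}|$ a.s., uniformly over $\|\bs v\|=1$. By \eqref{eq:coercive} and homogeneity, the ratio of the two sides tends to one uniformly over $\bs v\ne\bs0$. Hence $\hat\mu\to\mu$ a.s., and \eqref{eq:cs} gives $\liminf\hat\lambda\ge\mu^2/\E\varepsilon^2$. Parts (a) and (b) follow from Lemma~\ref{lem:clt}, because each $\pi_d$ is continuous and increasing with $\pi_d(0)=\alpha$.

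\paragraph{Step 3: The error exponent.}
Under the conditions of (c), $\hat{\bSig}$ is a.s.\ nonsingular for large $n$. Let $2m_0=\inf_{\|\bs v\|=1}\E|f_{\bs v}|>0$. Hoeffding's inequality on a finite net of the unit sphere shows that $\hat\mu\ge m_0$ outside an event of exponentially small probability. Given the covariates, $\sum_ia_i\varepsilon_i$ is centered normal with variance at most $n\sigma^2$. Thus $|\sum_ia_i\varepsilon_i|\le n|s|m_0/2$ and $\sum_i\varepsilon_i^2\le2n\sigma^2$, again outside an event of exponentially small probability. When these three bounds hold, \eqref{eq:cs} gives
\[
\stat\ge\frac{n\,s^2m_0^2}{8s^2\|\delta\|_\infty^2+16\sigma^2},
\]
and the test rejects for all large $n$. \hfill$\blacksquare$

\end{document}
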